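# A Short Convergence Proof for SAA-Regularized Multiproduct Pricing under the Pure Characteristics Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Su and Chen approximate a firm's multiproduct pricing problem by regularizing the consumers' complementarity conditions and taking a sample average approximation (SAA). Their main theorem says that the approximate optimal prices approach the true ones when first the sample size tends to infinity and then the regularization parameter tends to zero. We give a short proof. A regularized consumer chooses only nearly best alternatives, and the discount $(t,t^2,\dots,t^K)$ resolves ties in the firm's favor. Fatou's lemma then gives the theorem, and shows that the two limits may be taken simultaneously at arbitrary rates. We assume continuous, integrable utilities with negative own-price derivatives, i.i.d. samples, and a price box that contains the marginal costs strictly above its lower bounds.

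**Keywords** Stochastic linear complementarity problem · sample average approximation · regularization · tie-breaking

**Mathematics Subject Classification** 90B50 · 90C15 · 90C33

## 1 Introduction

In the pure characteristics demand model of Berry and Pakes [2], each consumer picks an alternative of highest utility, and there is no idiosyncratic noise to separate tied alternatives. Demand is therefore set-valued, and a firm's profit can jump as its prices vary. Pang, Su and Lee [13] described the consumers' decisions by linear complementarity problems (LCPs). Chen, Sun and Wets [5] combined regularization of these LCPs with sampling in order to estimate the model.

Sun, Su and Chen [15] applied this method to pricing and proved that the optimal prices converge [15, Theorem 7]. Their proof uses a closed formula for the regularized solution, graphical convergence, set-valued integration, and a uniform law of large numbers. Its central step is a backward induction over the products, which builds $K$ price sequences adapted to the regularization parameter. We know of no other proof of this theorem.

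Several related results are available. Jiang, Sun and Chen [12] study a distributionally robust version of the pricing problem. Jacquet et al. [11] recover deterministic demand as the limit of a quadratic regularization, for finitely many consumer segments and linear bills. Hart and Reny [10, Appendix A] prove continuity of optimal mechanism revenue in the distribution of a quasi-linear buyer's values.

The contribution of this paper is as follows.

- We prove the theorem of [15] without any of the tools listed above. The proof separates tie-breaking from regularization. Ties are removed by one explicit discount that does not involve the regularization parameter. Regularization and sampling are then handled together by Fatou's lemma. The argument is the same for one product and for many.
- Under Assumption 1 below, we obtain almost sure convergence of optimal values and optimal prices in the joint limit. The set of consumer types need not be compact.

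The ingredients have precedents. That the firm wants ties resolved in order of margin, and can arrange this by lowering prices, is the idea of [15, Lemmas 5 and 6]. For quasi-linear buyers a proportional discount has this effect, by an argument usually attributed to Nisan; see [1, 4]. Perturbing by successive powers of one parameter is Charnes' device for degenerate linear programs [3]. The comparison of optimistic and pessimistic values is standard in bilevel programming [7], and Fatou's lemma for varying measures is classical [14].

Section 2 states the pricing problem. Section 3 describes the method and gives the proof. Section 4 contains two examples concerning the formulation of the theorem, and Section 5 concludes.

## 2 The Multiproduct Pricing Problem

There are $n=K+J$ products. Firm F sells products $1,\dots,K$, has marginal costs $c\in\mathbb R^K$, and selects prices in the box $P=\{p\in\mathbb R^K:\underline p\le p\le\bar p\}$. A consumer's type $\xi$ has law $\mu$ on a Borel set $\Xi\subseteq\mathbb R^{\ell+1}$. Her utility from product $j$ is $u_j(\xi,p)$, and her set of optimal decisions is
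$$S(\xi,p)=\operatorname*{argmax}\Big\{y^Tu(\xi,p):\ y\ge0,\ \sum_{j=1}^n y_j\le1\Big\}.$$
The firm solves
$$\max_{p\in P,\ y(\cdot)}\ \sum_{j=1}^K\mathbb E[y_j(\xi)]\,(p_j-c_j)\quad\text{s.t.}\quad y(\xi)\in S(\xi,p),\ \ \xi\in\Xi, \tag{1}$$
where $y(\cdot)$ is measurable. Let $\nu^*$ be the optimal value and $\mathcal P^*$ the set of optimal prices.

**Assumption 1**

1. $\underline p<c\le\bar p$ componentwise.
2. $u$ is continuous on $\Xi\times P$, and $\mathbb E\|u(\xi,\underline p)\|_1<\infty$.
3. For each $\xi$ and $j\le K$, the utility $u_j(\xi,p)$ depends on $p$ only through $p_j$ and has a negative derivative in $p_j$. For $j>K$ it does not depend on $p$.

Items 2 and 3 follow from [15, Assumption 1]. Item 1 belongs to the setting of [15, Section 2], where $\underline p<c$ is assumed and $c\le\bar p$ is implicit in the assertion that some optimal price satisfies $p^*\ge c$. The latter inequality cannot be dropped (Example 2). Assumption 1 is in force for the rest of Sections 2 and 3.

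Regard buying nothing as alternative $0$, with $u_0=0$. The firm's margin on alternative $j$ is $m_j(p)=p_j-c_j$ for $1\le j\le K$, and $m_j(p)=0$ otherwise. Put
$$U(\xi,p)=\max_{0\le j\le n}u_j(\xi,p),\qquad A(\xi,p)=\{j\in\{0,\dots,n\}:u_j(\xi,p)=U(\xi,p)\}.$$
The profits under the worst and the best resolution of ties are
$$g_-(\xi,p)=\min_{j\in A(\xi,p)}m_j(p),\qquad g_+(\xi,p)=\max_{j\in A(\xi,p)}m_j(p),\qquad f_\pm(p)=\mathbb E[g_\pm(\xi,p)].$$
The functions $g_\pm$ are Borel and are bounded in absolute value by $B=\max_j\max_{p\in P}|m_j(p)|$.

A vector $y$ lies in $S(\xi,p)$ exactly when $(1-\sum_jy_j,\,y)$ is a probability vector supported on $A(\xi,p)$. So a consumer yields at most $g_+(\xi,p)$. Equality holds for the measurable selection that picks the first alternative of largest margin in $A(\xi,p)$. Hence
$$\nu^*=\sup_Pf_+,\qquad \mathcal P^*=\{p\in P:f_+(p)=\nu^*\}. \tag{2}$$

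## 3 An SAA-Regularized Method for the Pricing Problem

### 3.1 The method

For $\epsilon>0$, the regularized LCP of [5, 15], written row by row, is
$$\begin{aligned}&0\le y_j\ \perp\ \epsilon y_j+\gamma-u_j(\xi,p)\ge0,\qquad j=1,\dots,n,\\&0\le\gamma\ \perp\ 1+\epsilon\gamma-\textstyle\sum_{j=1}^ny_j\ge0.\end{aligned} \tag{3}$$
Its matrix is $\epsilon I$ plus a skew-symmetric matrix. An LCP with a positive definite matrix has exactly one solution [6, Theorem 3.1.6], and we denote the $y$ part of this solution by $y^\epsilon(\xi,p)$. For solutions $y,y'$ corresponding to utility vectors $u,u'$, complementarity gives $\epsilon\|y-y'\|^2\le(y-y')^T(u-u')$. Thus $y^\epsilon$ is continuous in $(\xi,p)$.

Given i.i.d. samples $\xi^1,\xi^2,\dots$ from $\mu$, define
$$g^\epsilon(\xi,p)=\sum_{j=1}^Ky_j^\epsilon(\xi,p)\,m_j(p),\qquad f^\epsilon(p)=\mathbb E[g^\epsilon(\xi,p)],\qquad f_N^\epsilon(p)=\frac1N\sum_{i=1}^Ng^\epsilon(\xi^i,p).$$
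The regularized problem maximizes $f^\epsilon$ over $P$, with value $\nu_\epsilon$ and solution set $\mathcal P_\epsilon$. The SAA-regularized problem maximizes $f^\epsilon_N$ over $P$, with value $\nu_{\epsilon,N}$ and solution set $\mathcal P_{\epsilon,N}$. Solution sets are compared by the deviation $\mathbb D(X,Y)=\sup_{x\in X}\inf_{y\in Y}\|x-y\|$.

### 3.2 Convergence analysis: preliminaries

We use two textbook facts about probability measures on a separable metric space, here $\Xi$.

- *Varadarajan's theorem* [8, Theorem 11.4.1]. With probability one (w.p.1), the empirical measures of an i.i.d. sample from $\mu$ converge weakly to $\mu$.
- *Skorokhod's representation* [8, Theorem 11.7.2]. If $\mu_k\to\mu$ weakly, then some probability space carries random elements $\zeta_k$ and $\zeta$, with laws $\mu_k$ and $\mu$, such that $\zeta_k\to\zeta$ almost surely.

The first lemma says that a regularized consumer distributes about one unit among nearly best alternatives. Let $y_0^\epsilon=1+\epsilon\gamma-\sum_{j=1}^ny_j^\epsilon\ge0$ be the slack in the last row of (3).

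**Lemma 1** *For all $\epsilon>0$, $\xi\in\Xi$ and $p\in P$, with the arguments $(\xi,p)$ suppressed,*
$$1\le\sum_{j=0}^ny_j^\epsilon\le1+\epsilon U,\qquad\text{and}\qquad y_j^\epsilon>0\ \Longrightarrow\ u_j\ge U-\epsilon(1+\epsilon U)\quad(0\le j\le n).$$

*Proof* By definition, $\sum_{j=0}^ny_j^\epsilon=1+\epsilon\gamma\ge1$. If $y_j^\epsilon>0$, then $u_j\ge\gamma$ by complementarity; for $j=0$ this holds because $y_0^\epsilon>0$ forces $\gamma=0$. Some $y_j^\epsilon$ is positive, so $\gamma\le U$, which proves the first claim. Next, every $i\in\{0,\dots,n\}$ satisfies $u_i\le\gamma+\epsilon y_i^\epsilon\le\gamma+\epsilon(1+\epsilon U)$. Maximizing over $i$ gives $\gamma\ge U-\epsilon(1+\epsilon U)$, which proves the second. □

Put $W(\xi)=U(\xi,\underline p)$. This function is continuous and $\mu$-integrable, and $0\le U(\xi,p)\le W(\xi)$ because utilities do not increase with prices. Lemma 1 gives
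$$|g^\epsilon(\xi,p)|\le B\big(1+\epsilon W(\xi)\big). \tag{4}$$

### 3.3 Convergence analysis: the multiproduct pricing problem

We first show that the firm's supremal profit does not depend on how ties are resolved.

**Lemma 2** $\ \sup_Pf_-=\sup_Pf_+$.

*Proof* Since $f_-\le f_+$, it suffices to prove $\sup_Pf_-\ge f_+(p)$ for each $p\in P$.

We may assume $p\ge c$. Indeed, let $p'=\max\{p,c\}\in P$, componentwise. All margins at $p'$ are nonnegative, so $g_+(\xi,p')\ge0$. If $j\in A(\xi,p)$ has positive margin, then its price is unchanged and no utility has risen, so $j\in A(\xi,p')$. Thus $g_+(\xi,p')\ge g_+(\xi,p)$ for every $\xi$.

Number the firm's products so that $m_1(p)\ge\dots\ge m_K(p)\ge0$, and set
$$p(t)=p-(t,t^2,\dots,t^K). \tag{5}$$
Since $p\ge c>\underline p$, we have $p(t)\in P$ for small $t>0$. Fix $\xi$. By continuity, $A(\xi,p(t))\subseteq A(\xi,p)$ for small $t$.

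If $A(\xi,p)$ contains none of the firm's products, then $g_-(\xi,p(t))=0=g_+(\xi,p)$ for small $t$.

Otherwise, let $j$ be the first of the firm's products in $A(\xi,p)$, so that $g_+(\xi,p)=m_j(p)$. The discount raises $u_j$ by $at^j+o(t^j)$, where $a=-\partial u_j(\xi,p)/\partial p_j>0$. It raises the utility of every other member of $A(\xi,p)$ by $O(t^{j+1})$. Hence, for small $t$, we have $A(\xi,p(t))=\{j\}$ and $g_-(\xi,p(t))=g_+(\xi,p)-t^j$.

In both cases $g_-(\xi,p(t))\to g_+(\xi,p)$ as $t\downarrow0$. Bounded convergence gives $f_-(p(t))\to f_+(p)$. □

**Remark 1** Under a proportional discount, the winner of a tie would depend on price sensitivities, which may vary with the product and the consumer. In (5) the exponents alone determine the winner. How small $t$ must be depends on $\xi$, but bounded convergence requires no uniformity.

To treat regularization and sampling together, consider numbers $\epsilon_k>0$ and probability measures $\mu_k$ on $\Xi$ with
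$$\epsilon_k\to0,\qquad\mu_k\to\mu\ \text{weakly},\qquad\sup_k\int W\,d\mu_k<\infty, \tag{6}$$
and put $F_k(p)=\int g^{\epsilon_k}(\xi,p)\,\mu_k(d\xi)$.

**Lemma 3** *If (6) holds and $p^k\to p$ in $P$, then*
$$f_-(p)\le\liminf_kF_k(p^k)\le\limsup_kF_k(p^k)\le f_+(p).$$

*Proof* Take $\zeta_k\to\zeta$ from Skorokhod's representation and let $Z_k=g^{\epsilon_k}(\zeta_k,p^k)$, so that $F_k(p^k)=\mathbb E[Z_k]$.

Fix an outcome at which $\zeta_k\to\zeta$. If $j\notin A(\zeta,p)$, then $U(\zeta_k,p^k)-u_j(\zeta_k,p^k)$ has a positive limit. Lemma 1 therefore shows that, for large $k$, the weights $y_j^{\epsilon_k}(\zeta_k,p^k)$, $0\le j\le n$, vanish outside $A(\zeta,p)$. It also shows that their sum tends to $1$. Since the weights are nonnegative and $m_j(p^k)\to m_j(p)$,
$$g_-(\zeta,p)\le\liminf_kZ_k\le\limsup_kZ_k\le g_+(\zeta,p).$$

By (4), the variables $B(1+\epsilon_kW(\zeta_k))\pm Z_k$ are nonnegative. Moreover, $\epsilon_kW(\zeta_k)\to0$ almost surely by continuity of $W$, and in mean by (6). Fatou's lemma, applied once with each sign, gives the two outer inequalities. □

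**Theorem 1** *Under Assumption 1 and (6), the set $\mathcal P^*$ is nonempty, $\max_PF_k\to\nu^*$, and $\mathbb D(\operatorname{argmax}_PF_k,\mathcal P^*)\to0$.*

*Proof* By (4) and dominated convergence, $F_k$ is continuous, so it attains its maximum on $P$. Choose any maximizers $p^k$. For each $q\in P$, Lemma 3 with the constant sequence $q$ gives
$$\liminf_kF_k(p^k)\ge\liminf_kF_k(q)\ge f_-(q).$$
Taking the supremum over $q$ and using Lemma 2 and (2), we get $\liminf_kF_k(p^k)\ge\nu^*$.

Every subsequence has a further subsequence along which $p^k$ converges to some $p\in P$. Along it, Lemma 3 gives
$$\nu^*\le\liminf F_k(p^k)\le\limsup F_k(p^k)\le f_+(p)\le\nu^*.$$
Thus $p\in\mathcal P^*$, and $F_k(p^k)\to\nu^*$ along this subsequence. It follows that $F_k(p^k)\to\nu^*$ and $\operatorname{dist}(p^k,\mathcal P^*)\to0$ along the whole sequence. Since the maximizers were arbitrary, the deviation tends to zero. □

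The convergence of the method follows at once.

**Theorem 2** *Let Assumption 1 hold.*

*(i) As $\epsilon\downarrow0$, we have $\nu_\epsilon\to\nu^*$ and $\mathbb D(\mathcal P_\epsilon,\mathcal P^*)\to0$.*

*(ii) If the samples are i.i.d. with law $\mu$, then w.p.1 we have $\nu_{\epsilon,N}\to\nu^*$ and $\mathbb D(\mathcal P_{\epsilon,N},\mathcal P^*)\to0$ as $(\epsilon,N)\to(0,\infty)$ jointly. In particular,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \mathbb D(\mathcal P_{\epsilon,N},\mathcal P^*)=0\qquad\text{w.p.1.} \tag{7}$$

*Proof* For (i), apply Theorem 1 with $\mu_k=\mu$.

For (ii), let $\hat\mu_N$ be the empirical measure of $\xi^1,\dots,\xi^N$. By Varadarajan's theorem and the strong law of large numbers, there is an event of probability one on which $\hat\mu_N\to\mu$ weakly and $\int W\,d\hat\mu_N\to\int W\,d\mu$. On this single event, (6) holds with $\mu_k=\hat\mu_{N_k}$ for every sequence $(\epsilon_k,N_k)\to(0,\infty)$. Theorem 1 gives the joint limit, and the joint limit implies (7). □

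**Remark 2** Part (i) contains [15, Theorems 2 and 5], and (7) is [15, Theorems 4 and 7]. The intermediate result for fixed $\epsilon$ [15, Theorems 3 and 6] is not needed here.

In [15] the inner limit of (7) is written as an ordinary limit. The argument given there bounds the upper limit, and Example 1 shows that the ordinary limit need not exist. Whenever it does exist, the two formulas coincide.

## 4 Examples

Neither example is used in the proof. Each has two equally likely consumer types $\xi'$ and $\xi''$, and each satisfies [15, Assumption 1].

**Example 1 (the inner limit need not exist)** Let $K=1$, $J=0$, $c=0$ and $P=[-1,2]$. Set $u_1(\xi',p)=1-p$ and $u_1(\xi'',p)=h(p)$, where $h$ is any $C^1$ function with $h'<0$, $h(2)=1$, and $h(p)=4/p+p-1$ on $[\frac12,1]$. Then $\mathcal P^*=\{1,2\}$.

The solution of (3) is $y=\max\{u_1,0\}/\epsilon$ if $u_1\le\epsilon$, and $y=(1+\epsilon u_1)/(1+\epsilon^2)$ otherwise. Let $\theta_N$ be the sample frequency of $\xi''$; w.p.1 it eventually lies in $[\frac14,\frac34]$. The derivative of $f_N^\epsilon$ is then

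- $1+O(\epsilon)$ on $(-1,1-\epsilon)$,
- $-(1-\theta_N)p/\epsilon+O(1)$ on $(1-\epsilon,1)$,
- $\theta_N+O(\epsilon)$ on $(1,2)$,

with constants independent of $N$. So for small $\epsilon$ the only possible maximizers are $1-\epsilon$ and $2$. Substitution gives
$$f_N^\epsilon(2)-f_N^\epsilon(1-\epsilon)=(1-\epsilon)(2\theta_N-1).$$
Hence $\mathbb D(\mathcal P_{\epsilon,N},\mathcal P^*)$ equals $0$ when $\theta_N>\frac12$ and equals $\epsilon$ when $\theta_N<\frac12$. A simple random walk takes both signs infinitely often w.p.1, so there is no limit as $N\to\infty$.

**Example 2 (the condition $c\le\bar p$ is needed)** Let $K=2$, $J=1$, $c=(4,0)$, $P=[-1,0]\times[-1,3]$, and
$$u(\xi',p)=(1-p_1,\ 2-p_2,\ 1),\qquad u(\xi'',p)=(-2-p_1,\ 3-p_2,\ -1).$$
If $p_2\le1$, then $f_+(p)\le1$. If $p_2>1$, then $f_+(p)\le p_2/2$, with equality only when $p_1=0$. Thus $\mathcal P^*=\{(0,3)\}$.

Suppose that $p_2\ge2$ and $\epsilon$ is small. By Lemma 1, which does not use $c$, type $\xi'$ places all her weight on products 1 and 3. Since $\epsilon y_j=\max\{u_j-\gamma,0\}$ and $u_1\ge u_3$, she has $y_1\ge\frac12$, and so $g^\epsilon(\xi',p)\le-2$. Also $g^\epsilon(\xi'',p)\le3+O(\epsilon)$. Therefore $f^\epsilon\le\frac12+O(\epsilon)$ on $\{p\in P:p_2\ge2\}$, whereas $f^\epsilon(0,\frac34)\to\frac34$.

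Consequently, for small $\epsilon$, the set $\mathcal P_\epsilon$ stays at distance at least $1$ from $\mathcal P^*$. The sample frequencies tend to $\frac12$, so w.p.1 the same is true of $\mathcal P_{\epsilon,N}$ for large $N$.

## 5 Conclusion

Under Assumption 1, the convergence theorem of Sun, Su and Chen rests on two observations. Every limit of approximate profits lies between the profits under the worst and the best resolution of ties, and the discount (5) shows that these two profit functions have the same supremum. Because the discount is independent of the regularization parameter and of the sample, the same proof gives convergence in the joint limit. Like the original result, ours concerns global maximizers and makes no claim about stationary points or rates.
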